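# GSNs Without the Initial-State Condition: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Alain et al. (2015) says that a Generative Stochastic Network (GSN) trained to reconstruct its input has the data distribution as its stationary distribution. It assumes an exact decoder, the existence of a stationary distribution, and an initial latent state that is already in equilibrium with the training example. We show that walkback training lets us relax the first assumption and drop the other two.

Suppose that the encoder forgets its previous state with probability at least $\alpha$ per step, and that walkback takes a geometric number of extra steps with mean $m$. If $\lambda=\alpha m>1$, the trained chain converges geometrically to a distribution within $1/(4\sqrt{\lambda(\lambda-1)})$ of the data in total variation. This holds for every data distribution and every initial latent state, on general state spaces. The result extends to inexact decoders that cover a fixed fraction of their target: an average excess loss $\varepsilon$ then costs $O(\sqrt\varepsilon)$, with no mixing-time factor.

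For every $0<\alpha<1$ the threshold and the rate are sharp. The worst-case error is $1$ when $\alpha m<1$, and is asymptotic to $(1-\alpha)/(4\alpha m)$ as $m\to\infty$.

## 1 Introduction

Many generative models learn one step of a Markov chain and obtain samples by iterating it. Denoising auto-encoders can be used in this way (Bengio et al., 2013), and GSNs add a recurrent latent state $H_t$ next to the visible state $X_t$ (Bengio et al., 2014; Alain et al., 2015). They are justified by Theorem 3 of Alain et al. (2015), which we call *the GSN theorem*. It concludes that the chain preserves the distribution of the data $X_0$ from two conditions:

$$P(X_1=x\mid H_1)=P(X_0=x\mid H_1),\qquad P(H_0=h\mid X_0)=P(H_1=h\mid X_0).$$

The first is the goal of reconstruction training. The second, the *initial-state condition*, is not enforced by the loss. Alain et al. report that they did not impose it in their experiments, where they set $H_0=0$ and trained with walkback. Their results do not cover this combination. When can the initial-state condition be ignored, and at what cost?

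This paper answers the question through the following contributions.

**1 – Intuition:** Section 2 explains why a small violation can ruin the stationary distribution, and how walkback prevents this.

**2 – Training framework:** Section 3.1 extends the GSN theorem to walkback training with a latent state.

**3 – General theory:** Theorem 2 removes the initial-state condition and allows an inexact decoder. It assumes neither ergodicity nor a spectral gap, and its constants do not depend on the data distribution or on the size of the state spaces.

**4 – Consequences of the theory:** Giving little weight to the early walkback steps makes the remaining bias exponentially small (Section 3.2.3).

**5 – Worst-case examples:** Section 4 shows that the threshold is sharp, finds the exact asymptotics of the error, and shows that no bounded walkback depth suffices.

## 2 Small errors and long runs

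Training looks at short trajectories, whereas the stationary distribution is determined by very long ones. If a chain rarely moves between two modes, then a tiny change in the crossing probabilities can put nearly all of the stationary mass on one side.

The usual remedy is to assume good mixing. Alain et al. appeal to the bound of Schweitzer (1968), which multiplies the largest transition error by a condition number of the chain. Later perturbation bounds rely on a convergence rate (Rudolf and Schweizer, 2018; Negrea and Rosenthal, 2021) or on spatial mixing of the target (Lin et al., 2026). Errors that are small only on average are harder to handle, and can destroy the stationary distribution (Stevenson et al., 2026). Koehler et al. (2024) control them over finite runs started from data, with a bound that grows with the length of the run. Gaitonde and Mossel (2025) control them by adding restarts, assuming that the exact chain has a spectral gap.

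Work on learned transition operators has taken other directions. The consistency statements for walkback in Bengio et al. (2013) and Alain et al. (2015) concern encoders without memory, for which $H_0$ plays no role. Bachman and Precup (2015) formulate walkback for general GSNs with a burn-in phase. Goyal et al. (2017) and Schlesinger et al. (2026) train through variational bounds. We know of no earlier data-independent bound on the stationary error of a recurrent GSN trained from an arbitrary $H_0$.

Our starting point is that good mixing can be *deduced* from the training objective. Informally, suppose that some feature of the state changes at a very small rate $c$ per step. Along a walkback trajectory it changes with probability about $mc$. A decoder that has learned to undo whole trajectories must change it equally often. The encoder passes at least a fraction $\alpha$ of these changes on to the latent state, so $c\gtrsim\alpha mc$. When $\alpha m>1$, the rate is therefore either zero or not small. The next section makes this precise.

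## 3 Generative Stochastic Networks with an arbitrary initial state

We first describe walkback with a latent state and record when it is exact. We then prove the main result, discuss its hypotheses, and derive a training criterion with smaller bias.

### 3.1 Walkback training with a latent state

The visible and latent variables take values in standard Borel spaces. Let $X_0$ have the data distribution $P$, and let $H_0\sim q_0(\cdot|X_0)$ for an arbitrary kernel $q_0$. An encoder $f$ and a decoder $g$ define the chain

$$H_{t+1}\sim f(\cdot|H_t,X_t),\qquad X_{t+1}\sim g(\cdot|H_{t+1}).$$

From time $1$ on, $(H_t)$ is a Markov chain with kernel $S(h,\cdot)=\int g(dx|h)f(\cdot|h,x)$. We write $\nu(u)=\int u\,d\nu$ and $d_{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

As in Section 3.2 of Alain et al., the walkback depth $K$ is geometric and independent of the chain:

$$\Pr(K=k)=\frac1{m+1}\Big(\frac m{m+1}\Big)^{k-1},\qquad k\ge1.$$

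The case $m=0$ is one-step training. Walkback draws pairs $(X_0,H_K)$ from the current chain and fits the decoder to them by maximum likelihood. Keeping all intermediate pairs gives the same objective up to scale, since $\Pr(K\ge k)$ is proportional to $\Pr(K=k)$.

Let $\rho$ be the law of $H_K$ and $\rho_1$ the law of $H_1$. Conditioning on whether $K=1$ gives

$$(m+1)\rho=\rho_1+m\,\rho S.\tag{1}$$

The decoder's target is the conditional law $g^*(\cdot|h)$ of $X_0$ given $H_K=h$. Its excess loss is

$$\varepsilon=\int \mathrm{KL}\big(g^*(\cdot|h)\,\|\,g(\cdot|h)\big)\,\rho(dh).$$

We call $g$ *trained* if $\varepsilon=0$. This is a fixed-point condition, because $g^*$ depends on $g$.

We measure the failure of the initial-state condition by $\delta=d_{TV}(\rho_1,\rho S)$. These two laws come from applying $f$ to $(H_0,X_0)$ and to $(H_K,X_K)$. By Pinsker's inequality, the law of the latter pair is within $\sqrt{\varepsilon/2}$ of the law of $(H_K,X_0)$. Hence

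$$\delta\le d_{TV}\big(\mathrm{Law}(H_0,X_0),\mathrm{Law}(H_K,X_0)\big)+\sqrt{\varepsilon/2}.\tag{2}$$

**Proposition 1.** *Let $m\ge0$ and let $g$ be trained. If $\delta=0$, then every $(H_t,X_t)$ with $t\ge1$ has the law of $(H_K,X_0)$, which is therefore stationary with visible marginal $P$. If $P(H_0|X_0)=P(H_K|X_0)$, then $\delta=0$ and the conclusion also holds for $t=0$.*

**Proof.** When $\delta=0$, equation (1) gives $\rho_1=\rho=\rho S$. So for $t\ge1$ the pair $(H_t,X_t)$ has law $\rho(dh)g^*(dx|h)$, which is the law of $(H_K,X_0)$. The last claim follows from (2). ∎

Taking $m=0$ recovers the GSN theorem. We now allow $\delta$ to be arbitrary.

### 3.2 Removing the initial-state condition

#### 3.2.1 Main result

We use two conditions. The first says that, for a given input, the encoder forgets its previous state with probability at least $\alpha$. It never compares different inputs, so the encoder may be arbitrarily close to noiseless. The second says that the decoder covers a fraction $\beta$ of its target. A trained decoder has $\beta=1$.

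**Theorem 2.** *Let $P$ and $q_0$ be arbitrary. Assume that, for some $\alpha,\beta\in(0,1]$,*

- *(F) $d_{TV}\big(f(\cdot|h,x),f(\cdot|h',x)\big)\le1-\alpha$ for all $h,h',x$;*
- *(C) $g(\cdot|h)\ge\beta\,g^*(\cdot|h)$ for $\rho$-almost every $h$;*
- *$\lambda:=\alpha\beta m>1$.*

*Put*

$$r=\frac{m+1}{m+\lambda}<1,\qquad C=\frac12\sqrt{\frac{(m+1)\lambda}{\lambda-1}}.$$

*Then the following hold.*

*(a) The chain has a stationary distribution $\pi$ such that, for all $t\ge0$,*

$$d_{TV}\big(\mathrm{Law}(H_{t+1},X_{t+1}),\pi\big)\le C\,r^{t/2}.$$

*If the stationary distribution is unique, this bound multiplied by $\sqrt{M/(m+1)}$ holds whenever $H_1$ is drawn from a law $\nu\le M\rho$.*

*(b) The visible marginal of $\pi$ satisfies*

$$d_{TV}(\pi_X,P)\le\frac1{4\sqrt{\lambda(\lambda-1)}}+\sqrt{\frac{\lambda\,\varepsilon}{2(\lambda-1)}}.$$

*If $g$ is trained, then moreover $\chi^2(\pi_X\|P)\le\dfrac1{4\lambda(\lambda-1)}$.*

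*(c) It also satisfies*

$$d_{TV}(\pi_X,P)\le\frac{2\delta}{\lambda-1}\Big(3+\ln\frac{2C^2}\delta\Big)+\sqrt{\varepsilon/2},$$

*where the first term is $0$ when $\delta=0$.*

**Proof.** Norms and inner products are those of $L^2(\rho)$, unless they carry the subscript $P$. Note that $m\ge\lambda>1$.

By (1), $\rho_1\le(m+1)\rho$ and $\rho S\le(1+1/m)\rho$. Jensen's inequality then shows that $S$ acts on $L^2(\rho)$ with norm at most $\sqrt{1+1/m}$. Hence the series

$$\Phi=\sum_{k\ge1}\Pr(K=k)\,S^{k-1}=\big(I+m(I-S)\big)^{-1}$$

converges in operator norm. Define

$$Bu(x)=\mathbb E[u(H_K)\mid X_0=x]=\mathbb E[\Phi u(H_1)\mid X_0=x].$$

The adjoint of $B:L^2(\rho)\to L^2(P)$ is $B^*\varphi(h)=\int\varphi(x)\,g^*(dx|h)$. We work with the quadratic forms

$$V(u)=\mathbb E\,\mathrm{Var}\big(u(H_K)\mid X_0\big)=\|u\|^2-\|Bu\|_P^2,\qquad D(u)=\mathbb E\big(u(H_{K+1})-u(H_K)\big)^2.$$

Their square roots are continuous seminorms on $L^2(\rho)$.

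*Step 1: using the hypotheses.* Lemma A in the Appendix states the following. If any two rows of a kernel are within $1-\alpha$ in total variation, and $H'$ is drawn from that kernel given $H$, then $\mathbb E(a(H)-b(H'))^2\ge\alpha\,\mathrm{Var}\,a(H)$.

By (C), the law of $(H_K,X_K,H_{K+1})$ dominates

$$\beta\,\rho(dh)\,g^*(dx|h)\,f(dh'|h,x)=\beta\,P(dx)\,\Pr(H_K\in dh\mid X_0=x)\,f(dh'|h,x).$$

By (F), we can apply the lemma for each $x$. Integrating over $x$ gives

$$\mathbb E\big(a(H_K)-b(H_{K+1})\big)^2\ge\alpha\beta\,V(a)\qquad\text{for all }a,b\in L^2(\rho).\tag{3}$$

*Step 2: one step contracts $V$.* Given $X_0$, the law of $H_K$ dominates $\frac m{m+1}$ times the law of $H_{K+1}$. A variance is a minimum of mean squared deviations, so

$$V(u)\ge\frac m{m+1}\,\mathbb E\,\mathrm{Var}\big(u(H_{K+1})\mid X_0\big).$$

We have $\mathbb E[u(H_{K+1})\mid X_0,H_K]=Su(H_K)$. The law of total variance and (3) give

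$$\mathbb E\,\mathrm{Var}\big(u(H_{K+1})\mid X_0\big)=V(Su)+\mathbb E\big(Su(H_K)-u(H_{K+1})\big)^2\ge(1+\alpha\beta)V(Su).$$

Since $m(1+\alpha\beta)=m+\lambda$, we obtain

$$V(Su)\le r\,V(u).\tag{4}$$

*Step 3: $V$ controls the norm on $R=(I-S)L^2(\rho)$.* Let $u\in L^2(\rho)$ and $v=\Phi u$, so that $u-v=m(v-Sv)$. Using (1),

$$mD(v)=m\|v\|^2+m\,\rho S(v^2)-2m\langle v,Sv\rangle=\|v\|^2+2\langle v,u-v\rangle-\rho_1(v^2).$$

By Jensen's inequality, $\|Bu\|_P^2\le\rho_1(v^2)$. Therefore

$$V(u)\ \ge\ \|u\|^2-\rho_1(v^2)\ =\ \|u-v\|^2+mD(v).\tag{5}$$

Any $w\in R$ can be written as $w=m(y-Sy)$, and then $\Phi(y+w)=y$. Applying (3) with $a=b=y+w$, followed by (5), we get

$$mD(y+w)\ge\lambda V(y+w)\ge\lambda\|w\|^2+\lambda\,mD(y).$$

On the other hand, the triangle and Cauchy–Schwarz inequalities give

$$D(y+w)\le\lambda D(y)+\frac\lambda{\lambda-1}D(w).$$

The terms in $D(y)$ cancel, and we are left with

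$$mD(w)\ge(\lambda-1)\|w\|^2\qquad\text{for all }w\in R.\tag{6}$$

Now let $u\in R$. Then $v=\Phi u\in R$, because $\Phi$ commutes with $S$. Substituting (6) for $v$ into the equality in (5) gives $\rho_1(v^2)\le2\langle u,v\rangle-\lambda\|v\|^2$. Consequently

$$\|Bu\|_P^2\le\rho_1(v^2)\le\frac{\|u\|^2}\lambda\quad\text{and}\quad\|v\|\le\frac{2\|u\|}\lambda\qquad(u\in R).\tag{7}$$

In particular, $\|u\|^2\le\frac\lambda{\lambda-1}V(u)$ on $R$.

*Step 4: convergence.* For any $u\in L^2(\rho)$, the difference $S^su-S^tu$ lies in $R$. By Steps 2 and 3,

$$\|S^su-S^tu\|\le\sqrt{\tfrac\lambda{\lambda-1}}\,\big(r^{s/2}+r^{t/2}\big)\sqrt{V(u)}.$$

So $S^tu$ has a limit $\Pi u$, and

$$\|S^tu-\Pi u\|^2\le\frac\lambda{\lambda-1}\,r^t\,V(u).\tag{8}$$

The operator $\Pi$ is bounded, preserves positivity and constants, and satisfies $S\Pi=\Pi S=\Pi$. For any probability measure $\nu\le M\rho$, the Riesz representation theorem then shows that $u\mapsto\nu(\Pi u)$ is integration against an $S$-invariant probability measure $\nu\Pi$ with a density in $L^2(\rho)$. Indicators have $V\le1/4$, so (8) gives

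$$d_{TV}(\nu S^t,\nu\Pi)\le\frac12\sqrt{\frac{M\lambda}{\lambda-1}}\;r^{t/2}.\tag{9}$$

Set $\pi_H=\rho\Pi$ and $\pi(dh,dx)=\pi_H(dh)g(dx|h)$. From $\rho=\rho_1\Phi$ and $\Phi\Pi=\Pi$ we get $\rho_1\Pi=\pi_H$. Taking $\nu=\rho_1$ and $M=m+1$ in (9) proves the first claim of (a). If the stationary distribution is unique, then $\nu\Pi=\pi_H$ for every such $\nu$, which proves the second.

*Step 5: the stationary error.* Let $N=\{u:Su=u\}$. This closed subspace is the range of $\Pi$ and contains the constants. On $N$, the form $V$ vanishes by (4), and $\pi_H$ agrees with $\rho$.

Let $\theta<1$ be any number such that $\|Bw\|_P^2\le\theta\|w\|^2$ on $R$. By (7) we may take $\theta=1/\lambda$. For $u\perp N$, put $w=u-\Pi u$. This function lies in the closure of $R$ and satisfies $V(w)=V(u)$ and $\|w\|^2=\|u\|^2+\|\Pi u\|^2$. Since $|\pi_H(u)|\le\|\Pi u\|$, we obtain

$$(1-\theta)\big(\|u\|^2+\pi_H(u)^2\big)\le V(u)\qquad(u\perp N).\tag{10}$$

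We draw two consequences. First, let $\psi=d\pi_H/d\rho$. Then $u=\psi-1$ is orthogonal to $N$, and $\pi_H(u)=\|u\|^2$. Using $V(u)\le\|u\|^2$ and $\theta=1/\lambda$ in (10) gives

$$\|\psi\|^2=1+\|u\|^2\le\frac\lambda{\lambda-1}.\tag{11}$$

Second, let $\|\varphi\|_P\le1$, and let $y$ be the orthogonal projection of $B^*\varphi$ onto $N$. As $V(y)=0$, we have $y(H_K)=By(X_0)$ almost surely. Thus $B^*By=y$ and $\|By\|_P=\|y\|$. It follows that $\varphi'=\varphi-By$ satisfies

$$\|\varphi'\|_P^2=\|\varphi\|_P^2-\|y\|^2\le1,\qquad u:=B^*\varphi'=B^*\varphi-y\perp N.$$

Because $\rho g^*=P$ and $\rho(u)=0$,

$$(\pi_Hg^*)(\varphi)-P(\varphi)=(\pi_H-\rho)(B^*\varphi)=\pi_H(u).$$

Let $s=\|u\|^2$. Then $s=\langle\varphi',Bu\rangle_P\le\|Bu\|_P$, so $V(u)\le s-s^2$. By (10),

$$(1-\theta)\,\pi_H(u)^2\le\theta s-s^2\le\theta^2/4.$$

Taking the supremum over $\varphi$ yields

$$\chi^2(\pi_Hg^*\|P)\le\frac{\theta^2}{4(1-\theta)},\qquad d_{TV}(\pi_Hg^*,P)\le\frac\theta{4\sqrt{1-\theta}}.\tag{12}$$

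Finally, the Cauchy–Schwarz and Pinsker inequalities give $d_{TV}(\pi_Hg,\pi_Hg^*)\le\|\psi\|\sqrt{\varepsilon/2}$. Together with (11) and (12) at $\theta=1/\lambda$, this proves (b).

*Step 6: dependence on $\delta$.* Let $\sigma=\rho_1-\rho S$. By (1), $\rho-\rho S=\sigma/(m+1)$. For an indicator $u$, telescoping gives

$$\rho(u)-\pi_H(u)=\frac1{m+1}\sum_{t\ge0}\sigma(S^tu).$$

This vanishes if $\delta=0$, so assume $\delta>0$. Each term is at most $\delta$ in absolute value. Also $\sigma(\Pi u)=0$, the measure $|\sigma|$ has mass $2\delta$, and $|\sigma|\le(m+1)\rho$. By Cauchy–Schwarz and (8),

$$|\sigma(S^tu)|\le\delta\min\{1,\sqrt\Gamma\,r^{t/2}\},\qquad\Gamma=2C^2/\delta\ge1.$$

We compare the sum with an integral and use $\ln(1/r)\ge1-r=\frac{\lambda-1}{m+\lambda}$:

$$\sum_{t\ge0}\min\{1,\sqrt\Gamma\,r^{t/2}\}\le1+\frac{2+\ln\Gamma}{\ln(1/r)}\le\frac{m+\lambda}{\lambda-1}(3+\ln\Gamma).$$

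As $m+\lambda\le2(m+1)$, the first term in (c) bounds $d_{TV}(\pi_H,\rho)$. Part (c) now follows from

$$d_{TV}(\pi_X,P)\le d_{TV}(\pi_Hg,\rho g)+d_{TV}(\rho g,\rho g^*)\le d_{TV}(\pi_H,\rho)+\sqrt{\varepsilon/2}.\tag{13}$$

∎

Step 2 is the rigorous form of the argument in Section 2. Shifting a geometric depth by one step costs a factor $1+1/m$, while the randomness that the decoder has been taught to inject gains a factor $1+\alpha\beta$. Deducing convergence from the contraction of a quadratic form is in the spirit of Bakry and Émery (1985). The use of the resolvent $\Phi$ to compute variances goes back to Kipnis and Varadhan (1986).

#### 3.2.2 A note about the hypotheses

Part (c) takes the place of Schweitzer's bound. For fixed $\alpha,\beta,m$ with $\lambda>1$, the error tends to $0$ with $\delta$ and $\varepsilon$, uniformly over all data distributions.

On finite spaces a trained decoder exists for every $P$, $q_0$ and $f$. Map each $g$ to the set of decoders $g'$ satisfying $\rho(h)g'(x|h)=\Pr(H_K=h,X_0=x)$. These sets are nonempty and convex, and the coefficients are continuous in $g$, so Kakutani's theorem gives a fixed point. We do not claim that a particular optimizer finds it.

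Condition (C) cannot be replaced by smallness of $\varepsilon$. Fix $m$, let $P$ be uniform on $\{0,1\}$, and take $H_{t+1}=X_t$, $g(1|0)=\eta$ and $g(0|1)=\eta^2$. As $\eta\to0$ we have $\varepsilon=O(\eta\ln(1/\eta))$, while $\pi_X$ concentrates at $1$.

The guarantee has a price. When the stationary distribution is unique, $N$ consists of the constants, and (10) shows that the maximal correlation between $X_0$ and $H_K$ is at most $\lambda^{-1/2}$. Above the threshold the target $g^*$ is thus not local, and on multimodal data the decoder must be able to represent several modes. In addition, an encoder that adds Gaussian noise to a bounded function satisfies (F), but $\alpha$ may be exponentially small in its width. Theorem 2 is therefore not a guarantee for the factorized decoders in the experiments of Alain et al.

#### 3.2.3 A training criterion with exponentially small bias

The bias in (b) comes from the early steps, which still remember $H_0$. We can give those steps little weight.

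**Corollary 3.** *Let $\lambda=\alpha\beta m>1$ and $n\ge1$. Replace the depth $K$ by $J+K$, where $J$ is independent of everything else, equals $0$ with probability $r^{n/3}$, and equals $n$ otherwise. Define $\rho,g^*,\varepsilon$ with this depth, and assume (F) and (C). Then the chain converges to a stationary distribution with*

$$d_{TV}(\pi_X,P)\le(1+C)\,r^{n/3}+\sqrt{\varepsilon/2}.$$

**Proof.** Steps 1–4 place no restriction on the law of $H_1$ given $X_0$, so they apply to the shifted chain $(H_{J+t},X_{J+t})_{t\ge1}$. Put $\eta=r^{n/3}$ and let $\nu$ be the law of the unshifted $H_1$. Then $\nu\le\frac{m+1}\eta\rho$. Also $\nu\Pi=\pi_H$, because $\rho$ is a mixture of the laws $\nu S^t$.

By (9), $d_{TV}(\nu S^t,\pi_H)\le C\eta^{-1/2}r^{t/2}$. The mixture gives weight at most $\eta$ to the indices $t<n$. Hence $d_{TV}(\rho,\pi_H)\le\eta+C\eta^{-1/2}r^{n/2}=(1+C)r^{n/3}$, and we conclude by (13). ∎

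## 4 Worst-case examples

We now test the theory on explicit chains. Every example has finite state spaces, a trained decoder and the fixed initial state $H_0=0$.

### 4.1 The threshold and the rate

Let $W(\alpha,m)$ be the supremum of $d_{TV}(\pi_X,P)$ over all $P$, all $q_0$, all encoders satisfying (F), and all trained decoders whose chain has a unique stationary distribution.

**Theorem 4.** *Fix $0<\alpha<1$ and put $\lambda=\alpha m$.*

- *(a) If $\lambda<1$, then $W(\alpha,m)=1$.*
- *(b) If $\lambda>1$, then $W(\alpha,m)\le\lambda/(2\lambda-1)<1$.*
- *(c) As $m\to\infty$, $W(\alpha,m)=(1+o(1))\dfrac{1-\alpha}{4\alpha m}$.*

**Proof.** (a) Let $P$ be uniform on $\{1,\dots,n\}$, and let the latent space be $\{0,1,\dots,n\}$. Write $[x]$ for the point mass at $x$. For $0<\eta\le1-\alpha$ set

$$f(\cdot|0,x)=(1-\eta)[x]+\eta\,[\min(x+1,n)],\qquad f(\cdot|h,x)=(1-\alpha)[h]+\alpha[x]\quad(h\ge1).$$

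Each of these laws gives mass at least $\alpha$ to $x$, so (F) holds. The state $0$ is never revisited.

Write the decoder on $\{1,\dots,n\}$ as a matrix $I+Z$, where $Z$ has zero row sums and off-diagonal entries $z_{hx}$. Then $S=I+\alpha Z$ and $\Phi=(I-\lambda Z)^{-1}$. Let $F$ be the matrix with rows $f(\cdot|0,x)$. For $h\ne x$, Bayes' rule gives

$$g^*(x|h)=\frac{(F\Phi)_{xh}}{\sum_y(F\Phi)_{yh}}=\lambda z_{xh}+\eta\,\mathbb 1\{h=x+1\}+O(\|z\|_\infty^2+\eta^2),$$

with $n$ fixed.

Put $c=2/(1-\lambda)$, so that $\lambda c+1=c-1$. For small $\eta$, the continuous map sending $z$ to the off-diagonal entries of $g^*$ takes the box $[0,c\eta]^{n(n-1)}$ into itself. Brouwer's theorem gives a trained decoder in this box.

As $\eta\to0$, the ratio $z/\eta$ converges to the unique solution of $\zeta_{hx}=\lambda\zeta_{xh}+\mathbb 1\{h=x+1\}$. This solution is

$$\zeta_{x+1,x}=\frac1{1-\lambda^2},\qquad\zeta_{x,x+1}=\frac\lambda{1-\lambda^2},$$

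with all other entries zero. For small $\eta$ the state $1$ is thus reachable from every state, so the stationary distribution is unique.

We have $\pi_HZ=0$, and hence $\pi_X=\pi_H$. As $\eta\to0$, this law converges to the stationary law of the birth and death process with rates $\zeta$, which is proportional to $\lambda^{x-1}$. The distance of that law from $P$ tends to $1$ as $n\to\infty$.

(b) By Cauchy–Schwarz,

$$1=\rho(\psi)^2\le\rho\big(\min(\psi,1)\big)\,\rho\big(\psi\max(\psi,1)\big)\le\big(1-d_{TV}(\pi_H,\rho)\big)\big(1+\|\psi\|^2\big).$$

The claim follows from (11) and (13).

(c) For the lower bound, let both spaces be $\{0,1\}$ and let $P$ be uniform. The encoder moves to state $1$, except that in state $0$ with input $0$ it stays at $0$ with probability $1-\alpha$. Condition (F) holds. With $g(0|0)=1$, whatever the value of $g(\cdot|1)$, we have $\Pr(H_K=0\mid X_0=1)=0$ and

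$$\tau:=\Pr(H_K=0\mid X_0=0)=\mathbb E(1-\alpha)^K=\frac{1-\alpha}{1+\lambda}.$$

Setting $g(1|1)=1/(2-\tau)$ therefore makes the decoder trained. The latent state $1$ is absorbing, so $\pi_X=g(\cdot|1)$, and

$$W(\alpha,m)\ge\frac1{2-\tau}-\frac12\ge\frac{1-\alpha}{4(1+\lambda)}.$$

For the upper bound we improve the value of $\theta$ in (12). Let $A_x$ be the law of $H_1$ given $X_0=x$, and $A'_x$ the law of $H_{K+1}$ given $X_K=x$. Since $g$ is trained, $X_K\sim P$. Both laws are mixtures of the $f(\cdot|h,x)$, so $d_{TV}(A_x,A'_x)\le1-\alpha$.

Let $u\in R$ and $v=\Phi u$. Splitting $A_x$ into its common part with $A'_x$ and the remainder, we find

$$|Bu(x)|=|A_x(v)|\le\sqrt{A'_x(v^2)}+\sqrt{(1-\alpha)A_x(v^2)}.$$

We take norms in $L^2(P)$ and use $\rho S\le2\rho$ and (7):

$$\|Bu\|_P\le\sqrt{\rho S(v^2)}+\sqrt{(1-\alpha)\rho_1(v^2)}\le\Big(\frac3\lambda+\sqrt{\frac{1-\alpha}\lambda}\Big)\|u\|.$$

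So (12) holds with $\theta=(1+o(1))(1-\alpha)/\lambda$, which matches the lower bound. ∎

### 4.2 Walkback with bounded depth

In practice the chain is often unrolled for a fixed number of steps. No such number suffices in the worst case.

**Proposition 5.** *Let $0<\alpha<1$, and let $K\ge1$ have any bounded distribution. For every $\eta\in(0,1)$ there is a GSN satisfying (F), with a trained decoder and a unique stationary distribution, such that $d_{TV}(\pi_X,P)=1-\eta$.*

**Proof.** Let $n$ be the largest value of $K$. Take $P(1)=\eta$ on $\{0,1\}$, with latent space $\{0,\dots,n+1\}$. On input $1$ the encoder moves to $n+1$. On input $0$ it moves to $0$ with probability $\alpha$, and to $\min(h+1,n+1)$ otherwise. Condition (F) holds. Let the decoder output $1$ at state $n+1$, and $0$ elsewhere.

Starting from $H_0=0$, we have $H_K=n+1$ exactly when $X_0=1$, so this decoder is trained. The pair $(n+1,1)$ is absorbing and reachable from every state. Hence $\pi_X=[1]$. ∎

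## 5 Conclusion

We have determined when the initial-state condition of the GSN theorem can be dropped under geometric walkback. For trained decoders, the answer depends on the product of the mean number of extra steps and the rate at which the encoder forgets. When this product is below one, a fixed $H_0$ can make the stationary distribution nearly disjoint from the data. When it is above one, the training objective forces geometric convergence and bounds the stationary error for all data distributions at once. The same argument covers inexact decoders with no mixing assumption. The critical case $\alpha m=1$ and the exact worst-case error for finite $m$ above the threshold remain open.

## Appendix: Argument for the forgetting inequality

The lemma below restates the known fact that the $\chi^2$ contraction coefficient of a kernel is at most its Dobrushin coefficient (Cohen et al., 1993). We include a proof for general spaces.

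**Lemma A.** *Let $k$ be a Markov kernel with $d_{TV}(k(h,\cdot),k(\tilde h,\cdot))\le1-\alpha$ for all $h,\tilde h$. Let $H\sim\nu$ and $H'\sim k(H,\cdot)$. Then, for all $a\in L^2(\nu)$ and all measurable $b$,*

$$\mathbb E\big(a(H)-b(H')\big)^2\ge\alpha\,\mathrm{Var}\,a(H).$$

**Proof.** By subtracting the same constant from $a$ and $b$, we may assume $\nu(a)=0$. Put $c=\nu(a^+)=\nu(a^-)$. If $c=0$ there is nothing to prove. Otherwise let

$$e(h)=\int\big(a(h)-b(h')\big)^2\,k(h,dh').$$

Take $h,\tilde h$ with $s=a(h)>0$ and $t=-a(\tilde h)>0$. For every real $y$,

$$t(s-y)^2+s(t+y)^2=ts^2+st^2+(s+t)y^2\ge ts^2+st^2.$$

Set $y=b(h')$ and integrate against the common part of $k(h,\cdot)$ and $k(\tilde h,\cdot)$, which has mass at least $\alpha$. This gives

$$t\,e(h)+s\,e(\tilde h)\ge\alpha(ts^2+st^2).$$

Integrating over $\{a>0\}\times\{a<0\}$ with respect to $\nu\otimes\nu$ yields $c\int_{\{a\ne0\}}e\,d\nu\ge\alpha c\,\nu(a^2)$. Dividing by $c$ completes the proof. ∎
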